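# SHARP LIMITS OF WORST-CASE RATIO ANALYSIS FOR GAUSSIAN CLASS MEANS, AND A BARRIER FOR STABLE ALGORITHMS THAT PRIVACY AMPLIFIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise worst-case ratio analysis (PWCRA) looks for the $m$-dimensional projection that best separates the closest pair among $C$ classes in $\mathbb R^d$. Existing analyses measure a solver against the optimum, but do not say how large that optimum is or how much of it can be found. We study both questions for independent standard Gaussian class means, equal isotropic within-class scatters, fixed $m$, and $C^\gamma\le d\le C^{1-\gamma}$ with $\gamma>0$ fixed. We determine the optimal ratio with its exact constant, which at $m=2$ is $(8+o(1))\,d\log(C^2/d)/C^2$, against order $1/C^2$ for linear discriminant analysis. A polynomial-time algorithm reaches order $(d/C^2)^{2/m}$. We prove that this order is the best possible for stable algorithms, a class that contains ours and all well-conditioned polynomial maps of degree $o(d/\log^3C)$. These algorithms therefore miss the optimum by a factor of order $(\log C)^{2/m}$. We then release the means through a Gaussian mechanism and show that this gap grows sharply. At an explicit noise level, every stable algorithm falls to the order of a random projection, whereas for $m\le2$ the global minimizer of the entropically smoothed criterion is better by the polynomial factor $d^{2/m+o(1)}$.

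## 1 INTRODUCTION

Linear discriminant analysis (LDA) rewards the average separation of the classes, and in a low target dimension it lets some of them collide. Worst-case criteria were introduced to prevent this, first through the smallest distance between projected classes [5, 15] and then through the smallest ratio of between-class to within-class scatter [21]. The work we start from [3] replaces the minimum in this last criterion by a log-sum-exp function, optimizes it with a single-loop algorithm, and obtains differential privacy by perturbing the class statistics once. It proves convergence to stationary points, and it bounds the loss of a global minimizer relative to the unknown optimum.

Three questions are left open by these results. How much can a worst-case criterion gain over LDA? How much of that gain is lost to non-convexity? How much of it survives the noise that privacy requires? Hardness results for related max–min problems [13, 19] concern specially constructed inputs, and so do not describe typical data.

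We take up these questions in the simplest generic model, in which the class means are independent Gaussian vectors and the classes outnumber the features. The closest earlier work is on projection pursuit. It describes the empirical distributions that projections of a Gaussian cloud can have [6], and those that efficient algorithms can find when $d$ is proportional to $C$ [14]. When $d=o(C)$ every projection has a nearly Gaussian empirical distribution, so that theory does not distinguish a good worst-case projection from a bad one. The difference lies in a vanishing fraction of the class pairs. In spirit our problem is nearer to the symmetric binary perceptron, with its second-moment threshold [4], isolated solutions [1, 17] and barrier for stable algorithms [9]. Here, however, the variable is continuous, and the constraints are dependent because pairs share classes.

Our contributions, all for this model, are the following.

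(i) **The optimum.** We find the optimal worst-case ratio up to a factor $1+o(1)$. It exceeds that of LDA by a factor of order $(d\log C)^{2/m}$.

(ii) **An efficient algorithm.** One greedy assignment and $m$ convex feasibility problems improve on LDA by a factor of order $d^{2/m}$.

(iii) **A matching barrier.** No stable algorithm improves on (ii) by more than a constant factor, except with vanishing probability.

(iv) **The effect of privacy.** Across the range of noise levels in which the advantage over LDA decays, we find the best achievable exponent of that advantage. Entropic smoothing attains it at a temperature proportional to the noise variance. For $m\le2$, a suitable noise level turns the logarithmic gap between (i) and (iii) into a polynomial one.

We borrow the cluster expansion from statistical mechanics [16, 18] and the comparison inequality from Gordon [10]. The strategy of running a stable algorithm along correlated inputs comes from the overlap-gap literature [8, 9]. From Huang and Sellke we take the use of a tree of replicas [11] and the positivity argument that rules out even a small constant success probability [12].

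**Notation.** The Stiefel manifold is $\mathcal S=\{\mathbf T\in\mathbb R^{d\times m}:\mathbf T^T\mathbf T=\mathbf I_m\}$, and $K=C(C-1)/2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Two subspaces with principal angles $\theta_l$ are at distance $(\sum_l\sin^2\theta_l)^{1/2}$. This is a metric, written $\operatorname{dist}(\mathbf T,\mathbf T')$ for column spaces. Limits are taken as $C\to\infty$, and "with high probability" means with probability $1-o(1)$. Implicit constants may depend on $m$ and $\gamma$.

## 2 PROBLEM FORMULATION

With class means $\boldsymbol\mu_i$, differences $\boldsymbol\delta_{ij}=\boldsymbol\mu_i-\boldsymbol\mu_j$ and pairwise within-class scatters $\mathbf S_w^{ij}$, the PWCRA problem is

$$\mathrm{OPT}=\max_{\mathbf T\in\mathcal S}\ \min_{i<j}\ r_{ij}(\mathbf T),\qquad r_{ij}(\mathbf T)=\frac{\|\mathbf T^T\boldsymbol\delta_{ij}\|^2}{\operatorname{tr}(\mathbf T^T\mathbf S_w^{ij}\mathbf T)}.\tag{1}$$

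The following assumption is in force throughout.

**Assumption 1.** *The means are the rows of a matrix $\mathbf M\in\mathbb R^{C\times d}$ with independent $\mathcal N(0,1)$ entries, and $\mathbf S_w^{ij}=\mathbf I_d/m$. The target dimension $m\ge1$ and the constant $\gamma>0$ are fixed, and $C^\gamma\le d\le C^{1-\gamma}$.*

The factor $1/m$ only makes the denominators equal to one. For unequal scatters with all eigenvalues of $m\mathbf S_w^{ij}$ in $[1/\kappa,\kappa]$, every ratio changes by a factor of at most $\kappa$.

For a configuration $\mathbf Y\in\mathbb R^{C\times m}$, let $\operatorname{sep}(\mathbf Y)$ be the smallest distance between two rows, so that $\min r_{ij}(\mathbf T)=\operatorname{sep}(\mathbf{MT})^2$. Call a pair *$s$-close* if its distance is at most $s$, and let $\nu_s(\mathbf Y)$ be the largest number of disjoint $s$-close pairs. Under a fixed projection, the expected number of $s$-close pairs is

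$$\lambda(s)=K\Pr\big[\|\mathcal N(0,2\mathbf I_m)\|\le s\big]=\big(1+O(s^2)\big)\frac{K\,(s/2)^m}{\Gamma(m/2+1)}.\tag{2}$$

We measure a projection by its **gain** $\Lambda(\mathbf T)=\lambda(\operatorname{sep}(\mathbf{MT}))$. This is the expected number of pairs that a random projection would place closer than the worst pair of $\mathbf T$. Whenever $\Lambda(\mathbf T)=o(K)$,

$$\min_{i<j}r_{ij}(\mathbf T)=(4+o(1))\big(\Gamma(m/2+1)\,\Lambda(\mathbf T)/K\big)^{2/m}.\tag{3}$$

Two length scales will matter, and we define them by

$$\lambda(s_{\rm alg})=d,\qquad \lambda(s_{\rm opt})=\Lambda_{\rm opt}\triangleq d\log(C^2/d).$$

Both are polynomially small in $C$. Our baseline is LDA, which for equal class sizes returns the top $m$ principal directions of the means.

**Proposition 2.1 (LDA).** *For LDA, and for any projection independent of $\mathbf M$, $\Pr[\Lambda>u]\to e^{-u}$ for every fixed $u>0$ (for the proof, see Appendix A).*

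On its worst pair, LDA is thus no better than a random projection.

## 3 THE OPTIMAL WORST-CASE RATIO

The first lemma shows that close pairs behave like a Poisson process even at exponentially small probabilities. We allow complex measures, because analyticity in the correlation between two projections is what will control the second moment.

**Lemma 3.1 (Cluster expansion).** *Let $\omega$ be a complex measure of total mass $1$ and total variation at most $b$, and let $f$ be a symmetric kernel with values in $\{0,1\}$. Put*

$$p=\iint f\,d\omega\,d\omega,\qquad a=Cb\,\sup_x\int f(x,y)\,d|\omega|(y),\qquad Z_n=\int\prod_{i<j\le n}\big(1-f(x_i,x_j)\big)\,d\omega^{\otimes n}.$$

*If $a$ is below an absolute constant, then $Z_n/Z_{n-1}=1-(n-1)p+O(a^2)$ for $1\le n\le C$. Consequently*

$$\log Z_C=-Kp+O(Ca^2),\tag{4}$$

*where $\log Z_C$ is the sum of the principal logarithms of these quotients (for the proof, see Appendix A).*

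The second lemma shows that close pairs survive every small change of the projection. It treats $k$ projections at once, as Section 4 requires.

**Lemma 3.2 (Persistence of close pairs).** *For every $\varepsilon\in(0,1)$ there are $\eta,c\in(0,1)$ with the following property. Let $\mathbf M_1,\dots,\mathbf M_k$ be standard Gaussian $C\times d$ matrices whose tuples of $i$-th rows are independent and identically distributed over $i$, and fix $\mathbf T_1,\dots,\mathbf T_k\in\mathcal S$. Let $U$ be the expected number of pairs that are $s$-close in at least one $\mathbf M_j\mathbf T_j$. Suppose that $\lambda(s)\ge d$, $k\lambda(s)=o(C)$ and $U\ge k\lambda(s)/2$. Then for large $C$, with probability at least $1-e^{-(1-\varepsilon)U}$,*

$$\sum_{j=1}^k\nu_{(1+\varepsilon)s}(\mathbf M_j\mathbf T_j')\ge ck\lambda(s)\quad\text{whenever }\max_j\|\mathbf T_j'-\mathbf T_j\|_F\le\eta s$$

*(for the proof, see Appendix A).*

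**Theorem 3.3 (Sharp threshold).** *Fix $\varepsilon\in(0,1)$.*

*(a) Let $V$ be the Haar measure of $\{\mathbf T:\operatorname{sep}(\mathbf{MT})>(1-\varepsilon)s_{\rm opt}\}$. Then $V/\mathbb EV\to1$ in probability.*

*(b) There is $c>0$ such that, with high probability, $\nu_{(1+\varepsilon)s_{\rm opt}}(\mathbf{MT})\ge c\Lambda_{\rm opt}$ for every $\mathbf T\in\mathcal S$.*

*In particular, with high probability,*

$$\mathrm{OPT}=(4+o(1))\left(\frac{2\,\Gamma(m/2+1)\,d\log(C^2/d)}{C^2}\right)^{2/m}$$

*(for the proof, see Appendix B).*

The constant has a simple reading. There are about $s^{-dm}$ projections that differ at resolution $s$, and each has no $s$-close pair with probability about $e^{-\lambda(s)}$. The theorem says that the threshold lies where these two quantities balance.

## 4 WHAT STABLE ALGORITHMS CAN REACH

### 4.1 Stability and an efficient algorithm

An algorithm is a measurable map $\mathcal A$ from $C\times d$ matrices to $\mathcal S$, which may also depend on an independent random seed.

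**Definition 4.1 (Stability).** Let $\rho=1-s_{\rm alg}^2/D$ and $\mathbf M'=\rho\mathbf M+\sqrt{1-\rho^2}\,\mathbf W$, with $\mathbf W$ an independent copy of $\mathbf M$. We call $\mathcal A$ *stable* if, for some $1\le D=o(d/\log^3C)$ and with the same seed in both runs,

$$\Pr\big[\operatorname{dist}(\mathcal A(\mathbf M),\mathcal A(\mathbf M'))>s_{\rm alg}\big]=o(1).$$

No limit is placed on the running time, and the class contains the low-degree algorithms of [8]. To see this, let $\mathbf F$ be a $d\times m$ matrix of polynomials of degree $D_0=o(d/\log^3C)$. Suppose it is well conditioned, meaning that for a constant $b$ we have $\mathbb E\|\mathbf F(\mathbf M)\|_F^2\le b$, and its smallest singular value is at least $1/b$ with high probability. The Hermite expansion gives $\mathbb E\|\mathbf F(\mathbf M)-\mathbf F(\mathbf M')\|_F^2\le2bD_0(1-\rho)$. By Markov's inequality, the two column spaces are more than $s_{\rm alg}$ apart with probability at most $2b^3D_0/D+o(1)$. Hence orthonormalizing $\mathbf F$ is stable.

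Our algorithm splits each mean as $\boldsymbol\mu_i=(\mathbf x_i,\mathbf g_i)\in\mathbb R^m\times\mathbb R^{d-m}$, and uses the last $d-m$ coordinates to repair the collisions in the first $m$. Put $s=c_1s_{\rm alg}$ for a small constant $c_1$.

1. For $i=1,\dots,C$, let $\mathbf z_i$ be the unoccupied point of the grid $2s\mathbb Z^m$ nearest to $\mathbf x_i$. Then set $\varrho_i=\min_{j\ne i}\|\mathbf z_i-\mathbf z_j\|/(4\sqrt m)$.
2. For $l=1,\dots,m$, find $\mathbf v_l\in\mathbb R^{d-m}$ such that
$$\|\mathbf v_l\|\le s,\qquad|x_{il}+\mathbf g_i^T\mathbf v_l-z_{il}|\le\varrho_i\quad\text{for all }i.\tag{5}$$
3. Return the polar factor of $\binom{\mathbf I_m}{\mathbf V}$, where $\mathbf V=[\mathbf v_1,\dots,\mathbf v_m]$. If some system (5) is infeasible, use $\mathbf V=\mathbf 0$.

**Theorem 4.2 (Gain of order $d$).** *For a small enough $c_1=c_1(m,\gamma)>0$, this algorithm runs in polynomial time, is stable, and has gain $\Omega(d)$ with high probability (for the proof, see Appendix C).*

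### 4.2 The barrier

Projections of much larger gain exist, but they cannot be followed continuously as the data drift. This remains true when a projection may leave fewer than $d$ disjoint close pairs, which is the form needed for privacy.

**Proposition 4.3 (No path of good projections).** *There is a constant $B$ such that, for every $1\le D\le d$, the following holds for an even $N=O(D\log^4C)$. Let $\mathbf M^0,\dots,\mathbf M^N$ be the stationary Markov chain whose step is $\mathbf M\mapsto\mathbf M'$. With probability at least $1-e^{-d\log C}$, every sequence $\mathbf T^0,\dots,\mathbf T^N\in\mathcal S$ whose steps satisfy $\operatorname{dist}(\mathbf T^t,\mathbf T^{t+1})\le s_{\rm alg}$ has $\nu_{Bs_{\rm alg}}(\mathbf M^t\mathbf T^t)\ge d$ for some $t$ (for the proof, see Appendix C).*

**Theorem 4.4 (Barrier).** *The output $\mathbf T=\mathcal A(\mathbf M)$ of any stable algorithm satisfies $\nu_{Bs_{\rm alg}}(\mathbf{MT})\ge d$ with high probability. In particular its gain is $O(d)$, and its worst-case ratio is $O\big(\mathrm{OPT}/(\log C)^{2/m}\big)$ (for the proof, see Appendix C).*

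Together, Theorems 4.2 and 4.4 show that the best gain of a stable algorithm is $\Theta(d)$.

## 5 PRIVACY AMPLIFIES THE GAP

### 5.1 The mechanism

As in [3], privacy is paid once. We treat the labels and the within-class scatter as public, and release

$$\widehat{\mathbf M}=\mathbf M+\sigma\boldsymbol\Xi,$$

with $\boldsymbol\Xi$ standard Gaussian. For classes of $n$ samples of norm at most $R$, this release is $(\varepsilon_0,\delta_0)$-differentially private when $\varepsilon_0<1$ and $\sigma\ge2R\sqrt{2\log(1.25/\delta_0)}/(n\varepsilon_0)$ [7]. The projection is computed from $\widehat{\mathbf M}$, or equivalently from the standard Gaussian matrix $\mathbf X=\widehat{\mathbf M}/\sqrt{1+\sigma^2}$. Its gain is always evaluated on the true means.

### 5.2 Utility with and without stability

Write $\hat r_{ij}$ for the ratios built from $\widehat{\mathbf M}$. The smoothed objective of [3] is $F_\tau(\mathbf T)=\tau\log\sum_{i<j}\exp(-\hat r_{ij}(\mathbf T)/\tau)$.

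**Theorem 5.1 (Best use of the release).** *Let $Q=s_{\rm opt}^2/(4\sigma^2)$, and suppose that $Q\to\infty$ and $Q\le\log^3C$. With high probability, any given estimator $\mathbf T$ computed from $\widehat{\mathbf M}$ satisfies*

$$\log\Lambda(\mathbf T)\le(1+o(1))\min\{Q,\log d\},$$

*and a global minimizer of $F_\tau$ at $\tau=4\sigma^2(1+\sigma^2)$ attains this bound up to a factor $1+o(1)$ (for the proof, see Appendix D).*

At this temperature, $\exp(-\hat r_{ij}/\tau)$ is proportional to the posterior density at the origin of the true projected difference of the pair. Minimizing $F_\tau$ therefore minimizes the expected number of near-collisions. This supports the proposal in [3] to tie the temperature to the noise, although the scale that emerges here is the noise variance.

**Theorem 5.2 (Stable algorithms under noise).** *If $\sigma=o(s_{\rm alg}/\sqrt{\log C})$, the algorithm of Section 4.1 applied to $\mathbf X$ still has gain $\Omega(d)$ with high probability. If instead $\sigma/s_{\rm alg}$ is a positive constant, there is $c>0$ such that every stable algorithm satisfies*

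$$\Pr[\Lambda(\mathcal A(\mathbf X))>u]\le e^{-cu}+o(1)\quad\text{for every fixed }u>0$$

*(for the proof, see Appendix D).*

At $\sigma=s_{\rm alg}/2$, equation (2) gives $Q=(1+o(1))(\log(C^2/d))^{2/m}$, which exceeds $\log d$ when $m\le2$. Table 1 collects the resulting gains.

*Table 1: Gain under Assumption 1. The worst-case ratio is of order $(\Lambda/C^2)^{2/m}$, and "order 1" is meant in probability.*

| Method | No noise | $\sigma=s_{\rm alg}/2$, $m\le2$ | $\sigma=s_{\rm alg}/2$, $m\ge3$ |
|---|---|---|---|
| Random projection | order $1$ | order $1$ | order $1$ |
| Best stable algorithm | $\Theta(d)$ | order $1$ | order $1$ |
| Best algorithm | $(1+o(1))\,d\log(C^2/d)$ | $d^{1+o(1)}$ | $\exp\big((1+o(1))(\log(C^2/d))^{2/m}\big)$ |

For planar projections, stability thus costs a factor of order $\log C$ without noise, and a factor $d^{1+o(1)}$ at this noise level. The cause is the Gaussian tail. The chance that noise closes a gap of width $s$ decays like $e^{-s^2/4\sigma^2}$, so a logarithmic advantage in $s^2$ becomes a polynomial one.

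## 6 LIMITATIONS

The results concern Gaussian means, a fixed target dimension and many more classes than features. The barrier is unconditional for stable algorithms, but it is not a lower bound against all polynomial-time algorithms, and we do not prove that the solver of [3] is stable when run to convergence. The constants in Theorems 4.2 and 4.4 do not match. Theorem 5.1 concerns the Gaussian release of the means and not every private mechanism, and it does not assert that other temperatures fail.

## 7 CONCLUSION

For Gaussian class means, LDA has gain of order one, the best stable algorithms have gain of order $d$, and the optimum has gain $(1+o(1))\,d\log(C^2/d)$. Without noise, all but a logarithmic factor of the benefit of a worst-case criterion can be obtained in polynomial time. Under privacy that last factor can decide the outcome. For $m\le2$ there is a noise level at which global entropic smoothing keeps a polynomial advantage while stable algorithms keep only a constant one.

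## REFERENCES

[1] E. Abbe, S. Li, and A. Sly. Proof of the contiguity conjecture and lognormal limit for the symmetric perceptron. In *FOCS*, 2021.

[2] T. W. Anderson. *An Introduction to Multivariate Statistical Analysis*. Wiley, 3rd edition, 2003.

[3] Anonymous. Differentially private worst-case ratio analysis via entropic smoothing. Submitted to *ICLR*, 2027.

[4] B. Aubin, W. Perkins, and L. Zdeborová. Storage capacity in symmetric binary perceptrons. *Journal of Physics A*, 52, 2019.

[5] W. Bian and D. Tao. Max-min distance analysis by using sequential SDP relaxation for dimension reduction. *IEEE TPAMI*, 33(5), 2011.

[6] P. J. Bickel, G. Kur, and B. Nadler. Projection pursuit in high dimensions. *PNAS*, 115, 2018.

[7] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9, 2014.

[8] D. Gamarnik, A. Jagannath, and A. S. Wein. Low-degree hardness of random optimization problems. In *FOCS*, 2020.

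[9] D. Gamarnik, E. C. Kızıldağ, W. Perkins, and C. Xu. Algorithms and barriers in the symmetric binary perceptron model. In *FOCS*, 2022.

[10] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, 1988.

[11] B. Huang and M. Sellke. Tight Lipschitz hardness for optimizing mean field spin glasses. In *FOCS*, 2022.

[12] B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. Preprint, 2025.

[13] Z. Karnin, E. Liberty, S. Lovett, R. Schwartz, and O. Weinstein. On the furthest hyperplane problem and maximal margin clustering. arXiv:1107.1358, 2011.

[14] A. Montanari and K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? Preprint, 2024.

[15] M. M. Omati, P. Babu, P. Stoica, and A. Amini. A max-min approach to the worst-case class separation problem. *TMLR*, 2025.

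[16] O. Penrose. Convergence of fugacity expansions for classical systems. In *Statistical Mechanics: Foundations and Applications*, 1967.

[17] W. Perkins and C. Xu. Frozen 1-RSB structure of the symmetric Ising perceptron. In *STOC*, 2021.

[18] E. Pulvirenti and D. Tsagkarogiannis. Cluster expansion in the canonical ensemble. *Communications in Mathematical Physics*, 316, 2012.

[19] U. Tantipongpipat, S. Samadi, M. Singh, J. Morgenstern, and S. Vempala. Multi-criteria dimensionality reduction with applications to fairness. In *NeurIPS*, 2019.

[20] C. Thrampoulidis, S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. In *COLT*, 2015.

[21] Z. Wang, F. Nie, C. Zhang, R. Wang, and X. Li. Worst-case discriminative feature learning via max-min ratio analysis. *IEEE TPAMI*, 46(1), 2024.

## SUPPLEMENTARY MATERIAL

Appendix A proves the two lemmas and the statement on LDA, Appendix B the threshold, Appendix C the algorithmic results, and Appendix D the privacy results. We repeatedly use the volume bound that a ball of radius $R$ in $\mathbb R^{d\times m}$ contains at most $(1+2R/h)^{dm}$ points of an $h$-separated set.

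## A PROOFS OF THE RESULTS ON CLOSE PAIRS

### A.1 Proof of Lemma 3.1

Expand the product as a sum over graphs, and sort the graphs by the component containing vertex $n$. This gives

$$Z_n=\sum_{j=1}^n\binom{n-1}{j-1}\zeta_jZ_{n-j},\qquad\zeta_j=\int\sum_{G\text{ connected on }[j]}\ \prod_{e\in G}(-f_e)\,d\omega^{\otimes j},$$

with $Z_0=\zeta_1=1$ and $\zeta_2=-p$. Penrose's inequality [16] states that the modulus of the integrand is at most $\sum_{G\text{ tree on }[j]}\prod_{e\in G}f_e$. There are $j^{j-2}$ trees, and integrating out their leaves one at a time gives $|\zeta_j|\le j^{j-2}(a/C)^{j-1}$ for $j\ge2$.

Suppose inductively that $|Z_{i-1}/Z_i|\le2$ for $1\le i<n$. Since $j^{j-2}/(j-1)!\le e^{j-1}$, the $j$-th term of $Z_n/Z_{n-1}$ has modulus at most $(2ea)^{j-1}$. Hence $Z_n/Z_{n-1}=1+O(a)$, which closes the induction for small $a$. The second term is then $-(n-1)p(1+O(a))$, where $C|p|\le a$, and the later terms sum to $O(a^2)$. Taking logarithms and summing over $n$ gives (4). ■

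### A.2 Proof of Proposition 2.1

For a projection independent of $\mathbf M$, the configuration is a standard Gaussian $C\times m$ matrix $\mathbf G$. If $\lambda(s)=u$, then Lemma 3.1 applies with $a=O(1/C)$ and gives $\Pr[\operatorname{sep}(\mathbf G)>s]\to e^{-u}$.

The centered LDA configuration consists of the top $m$ left singular vectors of the centered matrix $\mathbf M$, scaled by their singular values. Since $d=o(C)$, these values are $(1+o(1))\sqrt C$ with high probability. The vectors form a Haar frame orthogonal to the all-ones vector, independent of the values. Such a frame has the law of $\mathbf G_0(\mathbf G_0^T\mathbf G_0)^{-1/2}$, where $\mathbf G_0$ is the centered $\mathbf G$. As $\mathbf G_0^T\mathbf G_0/C\to\mathbf I_m$, the LDA separation has the law of $(1+o(1))\operatorname{sep}(\mathbf G)$. ■

### A.3 Proof of Lemma 3.2

Write $\lambda=\lambda(s)$, so that $k\lambda/2\le U\le k\lambda$. Choose $\beta\in(0,1/2)$ with $\beta\log(e/\beta)\le\varepsilon/2$, and put $n=\lceil\beta U\rceil$.

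*Step 1, a large matching exists.* Join two classes if they are $s$-close in some $\mathbf M_j\mathbf T_j$. Lemma 3.1 applies to this graph with $Kp=U$ and $a=O(k\lambda/C)=o(1)$. It gives $Z_{C-2i}=e^{-U+o(U)}$ uniformly for $i\le U$. The vertices outside a maximal matching span no edge. So the probability that there is no matching of size $n$ is at most

$$\sum_{i\le\beta U}\frac{U^i}{i!}\,Z_{C-2i}\le(e/\beta)^{\beta U}e^{-U+o(U)}\le e^{-(1-\varepsilon/2)U+o(U)}.$$

*Step 2, no matching is easy to move.* A labelled matching is a set of $n$ disjoint pairs, each carrying a label $j\le k$. Call it active if every pair is $s$-close in the configuration of its label. The expected number of active labelled matchings is at most $(k\lambda)^n/n!\le e^{k\lambda}$.

Fix a labelled matching. For a pair $e$ with label $j$, let $\boldsymbol\delta_e$ be the difference of its two rows in $\mathbf M_j$. Let $\mathbf G_j$ have the rows $(\mathbf I-\mathbf T_j\mathbf T_j^T)\boldsymbol\delta_e/\sqrt2$, over the $n_j$ pairs with label $j$. Because the pairs are disjoint, these matrices are independent of each other and of the event that the matching is active. Each is standard Gaussian on a space of dimension $d-m$.

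The function $\Phi=(\sum_j\|\mathbf G_j\|^2)^{1/2}$ is $1$-Lipschitz, and $\mathbb E\Phi^2\le\sum_j(2n_j+2d+1)\le5k\lambda$. Gaussian concentration gives $\Pr[\Phi>5\sqrt{k\lambda}]\le e^{-2k\lambda}$. Thus, except with probability $e^{-k\lambda}\le e^{-U}$, every active labelled matching has $\Phi^2\le25k\lambda$.

*Step 3, perturbation.* Take an active labelled matching from Step 1, and put $\boldsymbol\Delta_j=\mathbf T_j'-\mathbf T_j$. With $j$ denoting the label of $e$,

$$\sum_e\|\boldsymbol\Delta_j^T(\mathbf I-\mathbf T_j\mathbf T_j^T)\boldsymbol\delta_e\|^2\le2\Phi^2\eta^2s^2\le50k\lambda\eta^2s^2.$$

At most $200k\lambda\eta^2/\varepsilon^2$ of these norms exceed $\varepsilon s/2$, and this number is at most $n/2$ for small $\eta$. The remaining component satisfies $\|\boldsymbol\Delta_j^T\mathbf T_j\mathbf T_j^T\boldsymbol\delta_e\|\le\eta s^2\le\varepsilon s/2$. So at least $n/2\ge\beta k\lambda/4$ pairs stay $(1+\varepsilon)s$-close. The two failure probabilities sum to at most $e^{-(1-\varepsilon)U}$ for large $C$. ■

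## B PROOF OF THEOREM 3.3

*Step 1, the upper bound.* Take $\varepsilon'\in(0,1/2)$ and $\lambda(s)=(1+3\varepsilon')\Lambda_{\rm opt}$, and let $\eta$ be given by Lemma 3.2 for $\varepsilon'$. By (2), $m\log(1/s)=(1+o(1))\log(C^2/d)$. Hence $\mathcal S$ has an $\eta s$-net of size at most $e^{(1+o(1))\Lambda_{\rm opt}}$. Apply Lemma 3.2 with $k=1$ at every net point. Since $(1-\varepsilon')(1+3\varepsilon')>1$, a union bound shows that with high probability $\nu_{(1+\varepsilon')s}(\mathbf{MT})\ge c\Lambda_{\rm opt}$ for all $\mathbf T$. Taking $\varepsilon'$ small proves (b).

*Step 2, the second moment.* Now let $s=(1-\varepsilon)s_{\rm opt}$, $\lambda=\lambda(s)$ and $P_1=\mathbb EV$. Take two independent Haar projections, with principal angles $\theta_l$ and cosines $c_l$. After separate rotations, the two images of a mean consist of $m$ independent standard normal pairs with correlations $c_l$. Let $P_2(\mathbf c)$ be the probability that both configurations have separation above $s$, so that $\mathbb EV^2=\mathbb EP_2(\mathbf c)$.

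Put $S=\prod_l\sin\theta_l$. Then $S^2$ has Wilks' distribution, that of a product of independent $\mathrm{Beta}\big(\frac{d-m-l+1}2,\frac m2\big)$ variables for $l=1,\dots,m$ [2, Section 8.4]. The moments of the beta distribution give

$$\mathbb ES^{-(d-2m)}=d^{O(1)}.\tag{6}$$

Let $E$ be a large constant multiple of $\lambda^2/C$. Assumption 1 gives $E\log d=o(d)$. In the next two steps we apply Lemma 3.1 to the kernel "$s$-close in at least one of the two configurations". Its mean is $2\lambda/K-p_{12}$, where $p_{12}$ is the mass of the event that a pair is close in both.

*Step 3, correlated projections.* Given the first image of a difference, coordinate $l$ of the second is normal with variance $2\sin^2\theta_l$, independently over $l$. Therefore $Kp_{12}\le\lambda\min\{1,s^m/S\}$, and (4) gives

$$P_2/P_1^2\le\exp\big(E+\lambda\min\{1,s^m/S\}\big).$$

If $\|\mathbf c\|_\infty>1/4$, then $S\le x_0\triangleq\sqrt{15}/4$. By (6), these angles contribute to $\mathbb EV^2/P_1^2$ at most

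$$d^{O(1)}e^E\max_{0<x\le x_0}\exp\big((d-2m)\log x+\lambda\min\{1,s^m/x\}\big).$$

The exponent is increasing for $x\le s^m$ and convex in $\log x$ on $[s^m,x_0]$, so its maximum is at $s^m$ or at $x_0$. At $s^m$ it equals $((1-\varepsilon)^m-1+o(1))\Lambda_{\rm opt}$. At $x_0$ it is $-\Omega(d)$, because $\lambda s^m=o(d)$. The contribution is therefore $o(1)$.

*Step 4, nearly orthogonal projections.* If $\mathbf c=\mathbf 0$, then $P_2=P_1^2$. For $0<\|\mathbf c\|_\infty\le1/4$, replace the correlations by $z\mathbf c/\|\mathbf c\|_\infty$, with $z$ complex and $|z|\le1/2$. In rotated coordinates, the normal density with correlation $t$ is

$$\frac1{2\pi\sqrt{1-t^2}}\exp\Big(-\frac{u^2}{2(1+t)}-\frac{v^2}{2(1-t)}\Big).$$

For complex $|t|\le1/2$ it has mass one, and the two original coordinates keep their standard normal marginals. Since $\operatorname{Re}\frac1{1\pm t}\ge\frac23$, its modulus is at most a constant times a fixed normal density. Lemma 3.1 thus applies with $b=O(1)$, $a=O(\lambda/C)$ and $|p_{12}|=O(s^{2m})$.

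It follows that $\psi(z)=\log P_2(z\mathbf c/\|\mathbf c\|_\infty)-2\log P_1$ is analytic, with $|\psi|\le E$. It vanishes at $0$ by independence. It is even, because negating the second configuration preserves its distances. The Schwarz lemma gives $|\psi(z)|\le4E|z|^2$. Taking $z=\|\mathbf c\|_\infty$ and using $S^2\le e^{-\|\mathbf c\|_\infty^2}$, we obtain $P_2/P_1^2\le S^{-8E}$. By Jensen's inequality and (6),

$$\mathbb ES^{-8E}\le d^{O(E/d)}=1+o(1).$$

Steps 3 and 4 give $\mathbb EV^2\le(1+o(1))(\mathbb EV)^2$, and Chebyshev's inequality proves (a). The formula for $\mathrm{OPT}$ follows from (a), (b) and (3). ■

## C PROOFS OF THE ALGORITHMIC RESULTS

### C.1 Proof of Theorem 4.2

*Step 1, the grid points are near.* Put $k_0=\lceil2/\gamma\rceil$. Choose $L=L(m,\gamma)$ so that every ball of radius $Ls$ contains more than $k_0$ grid points. The probability that some $\mathbf x_i$ has $k_0$ other points within distance $2Ls$ is at most $C\cdot O(d/C)^{k_0}=o(1)$. Outside this event, $\|\mathbf z_i-\mathbf x_i\|\le Ls$ for every $i$. This follows by induction, since a grid point within $Ls$ of $\mathbf x_i$ can only have been taken by a class within $2Ls$ of it.

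*Step 2, feasibility.* Condition on the $\mathbf x_i$ and fix $l$. System (5) asks that $\mathbf{Gv}$ lie in a box $\mathcal B\subset\mathbb R^C$ for some $\|\mathbf v\|\le s$, where $\mathbf G$ has the rows $\mathbf g_i$. If this fails, a separating hyperplane gives

$$\min_{\|\mathbf u\|=1}\max_{\|\mathbf v\|=s}\big[\mathbf u^T\mathbf{Gv}+\phi(\mathbf u)\big]<0,\qquad\phi(\mathbf u)=-\min_{\mathbf y\in\mathcal B}\mathbf u^T\mathbf y.$$

Gordon's inequality [10, 20] states that, for continuous $\phi$, the probability of such an event is at most twice the probability that the same min–max is nonpositive with $\mathbf u^T\mathbf{Gv}$ replaced by $\|\mathbf u\|\mathbf g^T\mathbf v+\|\mathbf v\|\mathbf h^T\mathbf u$. Here $\mathbf g\in\mathbb R^{d-m}$ and $\mathbf h\in\mathbb R^C$ are independent standard Gaussian vectors. The new min–max is at least $s\|\mathbf g\|-J$, where $J$ is the Euclidean distance from $s\mathbf h$ to $\mathcal B$.

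Let $\ell_i$ be the distance from $\mathbf x_i$ to its nearest neighbour. Step 1 gives $\varrho_i\ge(\ell_i-2Ls)/(4\sqrt m)$. Hence

$$\mathbb E_{\mathbf h}J^2\le\sum_i\mathbb E(s|h_i|+Ls-\varrho_i)_+^2\le O(s^2)\sum_ie^{-\ell_i/s}\le O(s^2)\sum_{i<j}e^{-\|\mathbf x_i-\mathbf x_j\|/s},$$

with constants independent of $c_1$. The last sum has mean $O(C^2s^m)=O(c_1^md)$ and variance $O(C^2s^m+C^3s^{2m})=O(d)$. For small $c_1$ we therefore have $\mathbb E_{\mathbf h}J^2\le ds^2/4$ with high probability. Since $J$ is $s$-Lipschitz in $\mathbf h$, with high probability $J\le\frac23s\sqrt d<s\|\mathbf g\|$. So all $m$ systems are feasible with high probability.

*Step 3, the output.* By (5), the point $\mathbf x_i+\mathbf V^T\mathbf g_i$ lies within $\frac14\min_{j\ne i}\|\mathbf z_i-\mathbf z_j\|$ of $\mathbf z_i$. Any two of these points are therefore at least $s$ apart. Passing to the polar factor divides distances by at most $\sqrt{1+ms^2}$, so the gain is $\Omega(d)$.

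The systems (5) are convex, and solving them to inverse-polynomial accuracy takes polynomial time and affects only the constants. The output always lies within distance $\|\mathbf V\|_F\le\sqrt m\,s$ of the first $m$ coordinate directions. For $c_1\le1/(2\sqrt m)$, any two outputs are thus within $s_{\rm alg}$ of each other, which proves stability. ■

### C.2 Proof of Proposition 4.3

Let $\lambda(s)=Ld$, where $L\ge1$ is a constant chosen below. Let $k=2^q$ lie in $[\log C,2\log C)$, and put $R_\ell=21\sqrt m\,4^\ell s$ for $1\le\ell\le q$. All these radii are $o(1)$. Take $\eta$ and $c$ from Lemma 3.2 with $\varepsilon=1/2$.

*Step 1, a metric on views.* A *view* is a pair $(t,\mathbf T)$. Treating $\mathbf T$ as deterministic, associate with it the subspace of $L^2$ spanned by the coordinates of $\mathbf T^T\boldsymbol\mu_1^t$. The distance between two such subspaces is

$$\mathrm d\big((t,\mathbf T),(t',\mathbf T')\big)=\big(m-\rho^{2|t-t'|}\|\mathbf T^T\mathbf T'\|_F^2\big)^{1/2}\ge\operatorname{dist}(\mathbf T,\mathbf T').$$

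Along a sequence as in the statement, consecutive views are at distance at most $\sqrt{3m}\,s\le R_1/4$. On the other hand $\mathrm d^2\ge1-\rho^{2|t-t'|}$. So views that are $N_\ell=\lceil R_\ell^2D/s_{\rm alg}^2\rceil$ steps apart are at distance at least $R_\ell$. Let $N$ be the least even integer with $N\ge\sum_\ell N_\ell$. Then $N=O(k^4D)$.

*Step 2, every path contains a tree of views.* Identify a time $t$ with the view $(t,\mathbf T^t)$. Define

$$\mathcal T_0(t)=\{t\},\qquad\mathcal T_\ell(t)=\mathcal T_{\ell-1}(t)\cup\mathcal T_{\ell-1}(t'),$$

where $t'$ is the first time after $t$ whose view is at distance at least $R_\ell$ from that of $t$. We call $t'$ a level-$\ell$ child of $t$. By Step 1, $t'\le t+N_\ell$, and its distance from $t$ is at most $\frac54R_\ell$.

Each $\mathcal T_{\ell-1}$ lies within $\frac54\sum_{i<\ell}R_i\le\frac5{12}R_\ell$ of its root. The two halves of $\mathcal T_\ell$ are therefore at least $R_\ell/6$ apart. Thus $\mathcal T_q(0)\subset\{0,\dots,N\}$ consists of $k$ distinct views, of which $k/2^\ell$ are level-$\ell$ children.

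*Step 3, there are few trees.* Changing the basis of a frame affects neither $\mathrm d$ nor $\nu$. Working outward from the root, align each child with its parent. Their Frobenius distance is then at most $\sqrt2$ times their subspace distance. Round every frame to a fixed maximal $\eta s$-separated subset of $\mathcal S$. After rounding, a level-$\ell$ child is within Frobenius distance $2R_\ell$ of its parent, and the halves of each $\mathcal T_\ell$ are at least $R_\ell/6-2s\ge R_\ell/7$ apart in $\mathrm d$.

We count the rounded trees with these two properties. The times can be chosen in $(N+1)^k=e^{o(kd)}$ ways, and the root frame in $e^{O(d\log C)}=e^{O(kd)}$ ways. A level-$\ell$ child has at most $(1+4R_\ell/(\eta s))^{dm}=e^{O(\ell d)}$ choices. Since $\sum_\ell\ell2^{-\ell}<\infty$, for large $C$ there are at most $e^{B_0kd}$ rounded trees, with $B_0$ independent of $L$.

*Step 4, each tree has many close pairs.* Fix a rounded tree. Two views at distance at least $R$ have a principal angle with sine at least $R/\sqrt m$. Given that a pair is $s$-close in one of them, it is $s$-close in the other with probability at most $\sqrt m\,s/R$. Each view is separated at level $\ell$ from $2^{\ell-1}$ others, so Bonferroni's inequality gives

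$$U\ge k\lambda(s)\Big(1-\frac12\sum_{\ell=1}^q2^{\ell-1}\frac{7\sqrt m\,s}{R_\ell}\Big)\ge\frac{kLd}2.$$

Moreover $k\lambda(s)=O(d\log C)=o(C)$. Lemma 3.2 therefore applies, and fails with probability at most $e^{-kLd/4}$.

Choose $L=\max\{4(B_0+1),1/c\}$. With probability at least $1-e^{-kd}$, the conclusion of the lemma holds for all rounded trees at once. On this event, the $k$ unrounded views of any path satisfy $\sum\nu_{3s/2}\ge ckLd\ge kd$, so one of them has $\nu_{3s/2}\ge d$. By (2), we may take $B=2L^{1/m}$. ■

### C.3 Proof of Theorem 4.4

First fix the seed. Call an input $\mathbf M$ good if $\nu_{Bs_{\rm alg}}(\mathbf M\mathcal A(\mathbf M))<d$. Let $p$ be the probability of a good input, and let $\vartheta$ be the probability in Definition 4.1. Let $g(\mathbf M,\mathbf M')$ indicate that both inputs are good and that their outputs are within $s_{\rm alg}$. The transition operator of the chain is positive semidefinite, so both inputs are good with probability at least $p^2$. Hence $\mathbb Eg\ge p^2-\vartheta$.

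Since $g$ is symmetric and the chain is reversible, the operator $(\mathcal P\phi)(\mathbf M)=\mathbb E[g(\mathbf M,\mathbf M')\phi(\mathbf M')\mid\mathbf M]$ is self-adjoint. As $N$ is even, Jensen's inequality for its spectral measure gives

$$(\mathbb Eg)^N=\langle1,\mathcal P1\rangle^N\le\langle1,\mathcal P^N1\rangle=\mathbb E\prod_{t<N}g(\mathbf M^t,\mathbf M^{t+1})\le e^{-d\log C},$$

where the last step is Proposition 4.3. Consequently

$$p^2\le\vartheta+\exp\big(-\Omega(d/(D\log^3C))\big).$$

Averaging over the seed shows that the probability of a good input is $o(1)$. The remaining claims follow from (2), (3) and Theorem 3.3. ■

## D PROOFS OF THE PRIVACY RESULTS

The matrix $\boldsymbol\Xi'=(\sigma\mathbf M-\boldsymbol\Xi)/\sqrt{1+\sigma^2}$ is standard Gaussian and independent of $\mathbf X$, and $\sqrt{1+\sigma^2}\,\mathbf M=\mathbf X+\sigma\boldsymbol\Xi'$. In both theorems $\sigma\to0$. The factor $\sqrt{1+\sigma^2}$ thus changes gains by a factor $1+o(1)$, and we omit it.

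Condition on $\mathbf X$ and on the output $\mathbf T$, and let $\mathbf x_e$ be the difference of pair $e$ in $\mathbf{XT}$. Its true projected difference is $\mathbf x_e+\sqrt2\sigma\boldsymbol\zeta_e$. The vectors $\boldsymbol\zeta_e$ are standard Gaussian in $\mathbb R^m$, and they are independent over disjoint pairs. Let $p_e(y)$ be the conditional probability that $e$ is truly $y$-close. Bounding the normal density on a ball gives, for a constant $c_m>0$,

$$c_m(y/\sigma)^me^{-(\|\mathbf x_e\|+y)^2/4\sigma^2}\le p_e(y)\le c_m(y/\sigma)^me^{-(\|\mathbf x_e\|-y)_+^2/4\sigma^2}.\tag{7}$$

### D.1 Proof of Theorem 5.1

Fix $\varepsilon\in(0,1/4)$. The hypotheses on $Q$ give $\sigma\le s_{\rm opt}$ and $\lambda(\sigma)=d^{1+o(1)}$.

*Step 1, the upper bound.* Theorem 3.3 gives $\log\Lambda\le(1+o(1))\log d$. If $e^{(1+4\varepsilon)Q}>\lambda(\sigma)$, this bound is also at most $(1+4\varepsilon+o(1))Q$.

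Otherwise, define $y\le\sigma$ by $\lambda(y)=e^{(1+4\varepsilon)Q}$. Theorem 3.3(b), applied to $\mathbf X$, supplies $c\Lambda_{\rm opt}\ge c\lambda(\sigma)$ disjoint pairs with $\|\mathbf x_e\|\le(1+\varepsilon)s_{\rm opt}$. By (2) and (7), their probabilities $p_e(y)$ sum to at least

$$\Omega\big(\lambda(\sigma)(y/\sigma)^me^{-(1+3\varepsilon)Q}\big)=\Omega(e^{\varepsilon Q})\to\infty.$$

The events are independent, so one of them occurs with high probability, and then $\log\Lambda\le(1+4\varepsilon)Q$.

*Step 2, the minimum of the smoothed objective.* At the stated temperature, minimizing $F_\tau$ is the same as minimizing $H(\mathbf T)=\sum_ee^{-\|\mathbf x_e\|^2/4\sigma^2}$. Put $s=(1-\varepsilon)s_{\rm opt}$, and let $Z_n$ be the probability that $n$ standard Gaussian points in $\mathbb R^m$ have separation above $s$. For a fixed $\mathbf T$ and each pair, drop the constraints that join this pair to the other classes. This gives

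$$\mathbb E\big[H(\mathbf T)\,\mathbf 1\{\operatorname{sep}(\mathbf{XT})>s\}\big]\le Z_{C-2}\,K\sigma^m\Pr\big[\sqrt2\sigma\|\boldsymbol\zeta\|>s\big]\le2Z_C\,K\sigma^me^{-(1-2\varepsilon)Q}.$$

We used that the density of $\mathbf x_e$ is at most $(4\pi)^{-m/2}$, and that $Z_{C-2}\le2Z_C$ by Lemma 3.1. Now integrate over $\mathbf T$ and apply Markov's inequality. By Theorem 3.3(a), the set $\{\mathbf T:\operatorname{sep}(\mathbf{XT})>s\}$ has measure at least $Z_C/2$ with high probability. Since $e^{\varepsilon Q}\to\infty$, with high probability

$$\min_{\mathbf T}H(\mathbf T)\le K\sigma^me^{-(1-3\varepsilon)Q}.\tag{8}$$

*Step 3, the gain of the minimizer.* Define $y$ by $\log\lambda(y)=(1-4\varepsilon)\min\{Q,\log d\}$. Then $y/\sigma$ is polynomially small in $C$. Treating the cases $\|\mathbf x_e\|\le4\sigma\sqrt{\log C}$ and $\|\mathbf x_e\|>4\sigma\sqrt{\log C}$ separately in (7) gives

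$$p_e(y)\le c_m(y/\sigma)^m\big(2e^{-\|\mathbf x_e\|^2/4\sigma^2}+C^{-3}\big).$$

At a minimizer of $H$, (8) yields $\sum_ep_e(y)\le O(\lambda(y))\,e^{-(1-3\varepsilon)Q}+o(1)=o(1)$. So $\Lambda\ge\lambda(y)$ with high probability. Letting $\varepsilon\to0$ completes the proof. ■

### D.2 Proof of Theorem 5.2

With high probability $\max_e\|\boldsymbol\zeta_e\|=O(\sqrt{\log C})$. If $\sigma=o(s_{\rm alg}/\sqrt{\log C})$, the noise therefore changes every projected distance by $o(s_{\rm alg})$, and the first claim follows from Theorem 4.2.

For the second claim, Theorem 4.4 applied to $\mathbf X$ gives, with high probability, $d$ disjoint pairs with $\|\mathbf x_e\|\le Bs_{\rm alg}=O(\sigma)$. Let $\lambda(y)=u$, so that $y\le\sigma$ for large $C$. By (2) and (7), each of these pairs has $p_e(y)=\Omega((y/\sigma)^m)\ge cu/d$, where $c$ depends only on $B$, $m$ and $\sigma/s_{\rm alg}$. By independence, the probability that none of them is truly $y$-close is at most $(1-cu/d)^d\le e^{-cu}$. ■
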